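\documentclass[aps,secnumarabic,nobalancelastpage,amsmath,amssymb,nofootinbib]{revtex4}

\usepackage{amsmath,amsthm,amssymb,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}

\newcommand{\dnorm}[1]{\|#1\|_{\mathrm d}}
\newcommand{\wnorm}[1]{\|#1\|_{\omega}}

\begin{document}
\title{Nearly-banded Matrices with Nearly-banded Inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lang's quantitative Nullity Theorem corrects one off-diagonal block at a cost linear in the error. We determine how far this linearity survives when a matrix and its inverse must both be made banded. Let $K$ be invertible with bandwidth $p\geq1$, let $\|JK-I\|\leq\epsilon$ for some $J$ of bandwidth $q\geq1$, and allow both bandwidths to grow by $s$. For finite matrices, a relative correction $O(\epsilon)$, uniform in the order, always exists if and only if $s\geq p+q-1$. For bounded doubly infinite matrices and an integer $\ell\geq1$, a correction $O(\epsilon^{1/\ell})$ always exists if and only if $\ell(s+1)\geq p+q$, and for $s=0$ the best exponent is exactly $1/(p+q)$. This exponent is also best for finite matrices when $\min(p,q)=1$ or $p=q=2$.
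\end{abstract}

\maketitle

\section{Introduction}
By the Nullity Theorem, a zero block in a corner of an invertible matrix corresponds to a block of low rank in its inverse. Lang \cite{Lang} showed that this correspondence is stable. If the first block has norm $\epsilon$, then a correction of size $O(\epsilon)$ restores the rank of the second, and he found the best constant to first order. This paper asks how far such a linear estimate extends when many blocks have to be corrected by a single perturbation.

Blocks whose corners lie along one diagonal cause no loss. This follows from Arveson's distance formula \cite{Arveson} for zero blocks, and from the Hankel norm approximation of Dewilde and van der Veen \cite{DV} for blocks of low rank. We study the basic case with two diagonals: the matrix is to be banded, and so is its inverse. Matrices of this kind include wavelet transforms \cite{Strang}, CMV matrices \cite{CMV} and quantum walks \cite{GNVW}. Truncating a long-range operator and its inverse produces them only approximately.

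Suppose then that $K$ has bandwidth $p$ and has an approximate inverse of bandwidth $q$ with residual $\epsilon$. We look for a nearby matrix of bandwidth $p+s$ whose exact inverse has bandwidth $q+s$. We show that a linear estimate, uniform in the order of the matrix, holds exactly when $s\geq p+q-1$. For $p=q$, the band must therefore grow from $p$ to $3p-1$. Narrower bands can still be reached, at a higher cost: an error $O(\epsilon^{1/\ell})$ suffices for every integer $\ell$ with $\ell(s+1)\geq p+q$. The constants depend on neither the order nor the condition number.

In the last part we turn to doubly infinite matrices. There the condition $\ell(s+1)\geq p+q$ is necessary for every $\ell$, and the same threshold governs the approximation of nearly-banded unitary operators by banded ones. For finite matrices and $\ell\geq2$ we prove necessity only when $\min(p,q)=1$ or $p=q=2$.

Earlier work treats neighbouring questions. Banded matrices with exactly banded inverses were factored into block diagonal matrices by Strang \cite{Strang}, and in the unitary case, up to a shift, by Gross, Nesme, Vogts and Werner \cite{GNVW}. The estimates of \cite{DMS,BL} approximate an inverse by a banded matrix, which leaves a residual. Closest in spirit is the work of Ranard, Walter and Witteveen \cite{RWW1,RWW2}, who round approximately local automorphisms of spin chains to strictly local ones and allow the range to grow. Our upper bound for $\ell=1$ can be viewed as a matrix analogue of their results and as a stable form of Strang's factorization. To our knowledge, the exact thresholds and the estimate with unchanged bandwidths are new.

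\section{The nullity theorem}
Matrices may be real or complex, and until Section \ref{infinite} they have finite order $M$. We write $\|\cdot\|$ for the spectral norm and $\sigma_k$ for the $k$th largest singular value. A matrix $K$ has \emph{upper bandwidth} $p$ if $K_{ij}=0$ for $j>i+p$. Lower bandwidth is defined by transposition, and \emph{bandwidth} $p$ means both. Let $K[i,j]$ be the upper right block formed by the rows $\leq i$ and the columns $>j$. The following result is due to Gustafson \cite{Gustafson} and to Fiedler and Markham \cite{FM}.

\begin{thm}\label{nullity}
If $K$ is invertible, then $K[i,j]$ and $K^{-1}[j,i]$ have kernels of the same dimension.
\end{thm}

Taking $i=j+q$ gives Asplund's criterion \cite{Asplund}.

\begin{cor}\label{asplund}
$K^{-1}$ has upper bandwidth $q$ if and only if $\mathrm{rank}\,K[j+q,j]\leq q$ for all $j$.
\end{cor}

We also record a crude but nonasymptotic form of Lang's estimate. Comparisons of this type are known; see also \cite{Timotin}.

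\begin{lem}\label{oneblock}
Let $K$ be invertible and $1\leq j<M-q$. Put $\sigma=\sigma_{q+1}(K[j+q,j])$ and $\beta=\|K^{-1}[j,j+q]\|$. Then $\beta\leq\|K^{-1}\|^2\sigma$ and $\sigma\leq\|K\|^2\beta$.
\end{lem}
\begin{proof}
Let $X_j$ be the space of column vectors supported on the indices $>j$, and put $i=j+q$. Let $g(X,Y)$ be the largest distance from a unit vector of $X$ to $Y$. This quantity is symmetric when $\dim X=\dim Y$.

By the minimax principle, $\sigma$ is the least norm of $K[i,j]$ on a subspace $Y\subset X_j$ of dimension $M-i$. For a minimizing $Y$ we have $g(X_i,KY)=g(KY,X_i)\leq\|K^{-1}\|\sigma$. Applying $K^{-1}$ gives the first inequality. For the second, choose $Y$ to contain the orthogonal projection of $K^{-1}X_i$ on $X_j$. Then $g(Y,K^{-1}X_i)=g(K^{-1}X_i,Y)\leq\|K\|\beta$, and we apply $K$.
\end{proof}

Arveson's formula \cite{Arveson} passes from single blocks to a whole diagonal:
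\begin{equation}\label{arveson}
\min\{\|X-Y\|: Y\text{ has upper bandwidth }p\}=\max_i\|X[i,i+p]\|.
\end{equation}
Thus either of the two families of conditions, $K[i,i+p]=0$ or $\mathrm{rank}\,K[j+q,j]\leq q$, can be restored in a well-conditioned matrix at linear cost. Our problem is to restore both.

Fix $p,q\geq1$ and put
\[m=p+q.\]
For $\epsilon>0$, we call $(K,J)$ an \emph{$\epsilon$-pair} if $K$ is invertible with bandwidth $p$, $J$ has bandwidth $q$, and $\|JK-I\|\leq\epsilon$. For an integer $s\geq0$, define
\[
d_s(K)=\inf\{\|K^{-1}\tilde K-I\|:\ \tilde K\text{ has bandwidth }p+s,\ \tilde K^{-1}\text{ has bandwidth }q+s\}.
\]
Unless we say otherwise, the positive constants $C$ and $c$, the constants in $O(\cdot)$, and the meaning of ``sufficiently small'' depend only on $p$ and $q$.

\section{The main theorem}
A natural idea is to refine $J$ by Newton's iteration $J\mapsto(2I-JK)J$. Each step squares the residual, but it also widens the band, and in general the residual does not vanish after any fixed number of steps. We will change $K$ instead.

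The tool is Gaussian elimination with partial pivoting, carried out after the columns have been given exponentially growing weights. Exponential weights are familiar from the Combes--Thomas argument \cite{CT}, and the fact that pivot growth in a band does not depend on the order goes back to Bohte \cite{Bohte}. The point here is that an approximate inverse forces every column to become a pivot within a fixed number of steps.

In the next two lemmas we assume only the following:
\begin{equation}\label{hyp}
\begin{gathered}
K\text{ is invertible with upper bandwidth }p,\quad J\text{ has upper bandwidth }q,\quad\|JK-I\|\leq\epsilon,\\
0\leq s<m,\qquad 1\leq\ell\leq m,\qquad \ell(s+1)\geq m.
\end{gathered}
\end{equation}
We work with row vectors. Let $e_b$ be the standard basis, let $U_j$ be the span of the $e_b$ with $b\leq j$, and let $R_i=U_iK$. A matrix $X$ has upper bandwidth $p$ exactly when $U_iX\subset U_{i+p}$ for all $i$. Set
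\[
N=m2^m,\qquad \eta=(4N\epsilon)^{1/\ell},\qquad h(b)=\left\lceil\frac{b}{s+1}\right\rceil,\qquad \omega_b=\eta^{-h(b)}\quad(b\in\mathbb Z),
\]
and take $\epsilon$ so small that $\eta\leq2^{-m-1}$. The weights $\omega_b$ are nondecreasing. Since $h(b+m)\leq h(b)+\ell$, they satisfy
\begin{equation}\label{weights}
\epsilon\,\omega_{b+m}\leq\frac{\omega_b}{4N}.
\end{equation}

\begin{lem}\label{pivot}
Under \eqref{hyp}, there are a permutation $t$ of the indices and a matrix $W$ such that
\begin{enumerate}
\item[(i)] $b-p\leq t(b)\leq b+q$ for all $b$;
\item[(ii)] $W_{aa}=1$, $W_{ab}=0$ if $t(b)<t(a)$, and $|W_{ab}|\leq\eta^{h(b)-h(a)}$ for all $a,b$;
\item[(iii)] $R_i$ is spanned by the rows $e_aW$ with $t(a)\leq i$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\wnorm{x}=\max_b|x_b|\omega_b$. At each step of the elimination one column is used as a pivot. After step $i$, the space $R_i$ will be complementary to the span of the $e_b$ with $b$ unused. Let $x\mapsto x\Pi_i$ be the projection along $R_i$ onto that span. We start with $\Pi_0=I$.

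At step $i$, the vector $v=e_iK\Pi_{i-1}$ is nonzero and lies in $R_i\subset U_{i+p}$. Use as pivot a column $a$ that maximizes $|v_a|\omega_a$, and set $t(a)=i$ and $e_aW=v/v_a$. Then
\[
x\Pi_i=y-y_a\,e_aW,\qquad\text{where } y=x\Pi_{i-1}.
\]
This construction gives (ii), (iii) and the first inequality in (i). It also gives $\wnorm{x\Pi_i}\leq2\wnorm{x\Pi_{i-1}}$, because $\wnorm{e_aW}=\omega_a$.

It remains to show that all columns $b\leq i-q$ have been used after step $i$. Fix $i$. We have $e_b\Pi_k=e_b$ for $k<b-p$. If $b>i-q$, then at most $m$ of the first $i$ steps affect $e_b$, so
\begin{equation}\label{growth}
\wnorm{e_b\Pi_i}\leq2^m\omega_b\qquad(b>i-q).
\end{equation}
For $b\leq i+p$, let $\mu_b=\sup\{\wnorm{x\Pi_i}:x\in U_b,\ \|x\|\leq1\}$. By \eqref{growth},
\begin{equation}\label{young}
\mu_b\leq\mu_{i-q}+N\omega_b\qquad(i-q<b\leq i+p).
\end{equation}
Now let $x\in U_b$ with $b\leq i-q$. Then $xJK\in R_i$, so $x\Pi_i=x(I-JK)\Pi_i$. The vector $x(I-JK)$ lies in $U_{b+m}$ and has norm at most $\epsilon\|x\|$. Hence
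\begin{equation}\label{old}
\mu_b\leq\epsilon\,\mu_{b+m}\qquad(b\leq i-q).
\end{equation}
Combining \eqref{old}, \eqref{young} and \eqref{weights} gives $\mu_{i-q}\leq\epsilon\mu_{i-q}+\omega_{i-q}/4$, so $\mu_{i-q}\leq\omega_{i-q}/2$. Then \eqref{young} gives $\mu_b\leq2N\omega_b$ for $i-q<b\leq i+p$.

For $b\leq i-q$, the bound $\mu_{b+m}\leq2N\omega_{b+m}$ implies $\mu_b\leq\omega_b/2$, by \eqref{old} and \eqref{weights}. By descending induction, $\mu_b\leq\omega_b/2$ for all $b\leq i-q$. An unused column $b$ would have $e_b\Pi_i=e_b$, and hence $\mu_b\geq\omega_b$. Therefore $t(b)\leq b+q$.
\end{proof}

Below the diagonal, the entries of $W$ may be very large. The next lemma shows that they do not enlarge the correction. Let $\dnorm{X}=\sum_k\sup_i|X_{i,i+k}|$. This norm is submultiplicative and dominates $\|X\|$.

\begin{lem}\label{onesided}
Under \eqref{hyp}, if $\epsilon$ is sufficiently small, there is a unit upper triangular $Z$ with $\dnorm{Z-I}\leq C\epsilon^{1/\ell}$ such that $KZ$ has upper bandwidth $p+s$ and $(KZ)^{-1}$ has upper bandwidth $q+s$.
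\end{lem}
\begin{proof}
Put $Z_{ab}=\delta_{ab}$ if $h(a)\geq h(b)$. If $h(a)<h(b)$, put
\[
Z_{ab}=\sum(-1)^kW_{a_0a_1}W_{a_1a_2}\cdots W_{a_{k-1}a_k}.
\]
The sum is over all paths $a=a_0,\dots,a_k=b$ with $t(a_0)<\dots<t(a_k)$ and $h(a_j)<h(b)$ for $j<k$. Splitting off the first step of each path shows that $V=WZ$ satisfies
\begin{equation}\label{V}
V_{ab}=0\qquad\text{if }h(a)<h(b).
\end{equation}
The matrices $W$ and $Z$ have unit diagonal, and their $(a,b)$ entries vanish when $t(b)<t(a)$. The same is therefore true of $V$.

The bounds in Lemma \ref{pivot}(ii) telescope along a path, so each term of $Z_{ab}$ has modulus at most $\eta^{h(b)-h(a)}$. A path is determined by a set of times between $t(a)$ and $t(b)$. By Lemma \ref{pivot}(i), there are at most $2^{b-a+m}$ paths. Since $s+1\leq m$ and $\eta\leq2^{-m-1}$,
\[
\dnorm{Z-I}\leq\sum_{n\geq1}2^{n+m}\eta^{\max(1,\lfloor n/m\rfloor)}\leq C\eta.
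\]

The space $U_iKZ=R_iZ$ is spanned by the rows $e_aV$ with $t(a)\leq i$. Such an index satisfies $a\leq i+p$, and $e_aV\in U_{a+s}$ by \eqref{V}. Thus $KZ$ has upper bandwidth $p+s$.

Next fix $j$ and let $A=\{a:h(a)\leq h(j)\}$. For $a\in A$ we have $t(a)\leq j+q+s$, so $e_aV\in R_{j+q+s}Z$. Moreover, $e_aV-e_a$ is a combination of the finitely many $e_b$ with $b\in A$ and $t(b)>t(a)$. Descending induction on $t(a)$ gives $e_a\in R_{j+q+s}Z$ for all $a\in A$. Hence $U_j(KZ)^{-1}\subset U_{j+q+s}$.
\end{proof}

We now come to the main result.

\begin{thm}\label{main}
Let $s\geq0$ and $\ell\geq1$ be integers, and let $\epsilon$ be sufficiently small.
\begin{enumerate}
\item[(a)] If $\ell(s+1)\geq p+q$, then every $\epsilon$-pair, of any order, satisfies $d_s(K)\leq C\epsilon^{1/\ell}$.
\item[(b)] If $s\leq p+q-2$, then some real $\epsilon$-pair with $\|K\|,\|K^{-1}\|\leq4$ satisfies $d_s(K)\geq c\,\epsilon^{1-1/(p+q)}$.
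\end{enumerate}
In particular, an estimate $d_s(K)=O(\epsilon)$ holds for all $\epsilon$-pairs, uniformly in the order, if and only if $s\geq p+q-1$.
\end{thm}
\begin{proof}
(a) We may replace $s$ by $\min(s,m-1)$ and $\ell$ by $\min(\ell,m)$. Take $Z$ from Lemma \ref{onesided}, with $\|Z-I\|\leq1/2$. Since $Z$ is upper triangular, $KZ$ and $Z^{-1}J$ still have lower bandwidths $p$ and $q$. Their residual is
\[\|Z^{-1}(JK-I)Z\|\leq3\epsilon.\]
Apply Lemma \ref{onesided} to these two matrices with the order of the indices reversed. We obtain a unit lower triangular $Z'=I+O(\epsilon^{1/\ell})$ such that $\tilde K=KZZ'$ and its inverse have lower bandwidths $p+s$ and $q+s$. Multiplication by $Z'$ or its inverse preserves upper bandwidths, so $\tilde K$ has all the required properties.

(b) We begin with a remark that serves for all our lower bounds. Call an invertible $\tilde K$ a \emph{candidate} if $\tilde K$ and $\tilde K^{-1}$ have upper bandwidths $p+s$ and $q+s$. Write
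\[\tilde K=K+\Delta,\qquad\tilde K^{-1}=J+\Delta'.\]
When $\|K\|,\|K^{-1}\|\leq4$, we have $\|K^{-1}\tilde K-I\|\geq\|\Delta\|/4$, so it suffices to bound $\|\Delta\|$ from below for every candidate. We may assume $\|\Delta\|\leq1/8$. Then $\|\tilde K^{-1}\|\leq8$, and
\begin{equation}\label{inverse}
\|\Delta'\|\leq32\|\Delta\|+4\epsilon.
\end{equation}

The example comes from factoring a binomial. Let $\zeta_k=\exp(\pi\sqrt{-1}\,(2k-p-1)/m)$ and
\[
\varphi(z)=\prod_{k=1}^{p}(1-\zeta_kz),\qquad\psi(z)=\prod_{k=p+1}^{m}(1-\zeta_kz).
\]
These polynomials are real and coprime, and $\varphi\psi=1+(-1)^pz^m$. We claim that
\begin{equation}\label{bezout}
1\notin\mathcal L=\{\psi u+\varphi v:\ \deg u\leq p-2,\ \deg v\leq q-2\}.
\end{equation}
Indeed, differentiating the product gives
\[\psi\,(p\varphi-z\varphi')+\varphi\,(q\psi-z\psi')=m.\]
If $\psi u+\varphi v=1$ with $\deg u<p$, then coprimality forces $mu=p\varphi-z\varphi'$. The coefficient of $z^{p-1}$ on the right has modulus
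\[|\zeta_1+\dots+\zeta_p|=\frac{\sin(\pi p/m)}{\sin(\pi/m)}\neq0.\]
This proves \eqref{bezout}.

Let $S$ be the matrix with ones on the first superdiagonal and zeros elsewhere. Choose $\tau=\epsilon^{1/m}$ and an order $M\geq\tau^{1-m}$, and put
\[K=\varphi(\tau S),\qquad J=\psi(\tau S).\]
This is an $\epsilon$-pair with $K=I+O(\tau)$. Every candidate satisfies
\begin{equation}\label{expand}
J\Delta+\Delta'K+\Delta'\Delta=(-1)^{p+1}\tau^mS^m.
\end{equation}
Set $\delta=\tau+\tau^{1-m}\|\Delta\|$, and suppose $\delta\leq1$. By \eqref{inverse}, both $\Delta$ and $\Delta'$ have norm $O(\delta\tau^{m-1})$.

We average \eqref{expand} along diagonals, writing
\[\langle X\rangle_k=\frac{1}{M\tau^{k}}\sum_iX_{i,i+k}.\]
Let $m\leq k\leq2m-2$. Then $\langle\Delta'\Delta\rangle_k=O(\delta^2)$. The $k$th diagonal of $S^j\Delta$ is the $(k-j)$th diagonal of $\Delta$ with $j$ entries removed, and similarly for $\Delta'S^j$. The removed entries contribute $O(\delta\tau^{m-1-k}/M)=O(\delta)$. With $\varphi_j,\psi_j$ denoting the coefficients of $\varphi,\psi$, we obtain
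\[
\sum_{j=0}^q\psi_j\langle\Delta\rangle_{k-j}+\sum_{j=0}^p\varphi_j\langle\Delta'\rangle_{k-j}
=\begin{cases}(-1)^{p+1}+O(\delta),&k=m,\\ O(\delta),&m<k\leq2m-2.\end{cases}
\]
For $n<m$, both $\langle\Delta\rangle_n$ and $\langle\Delta'\rangle_n$ are $O(\delta)$. Since $s\leq m-2$, the first vanishes for $n>m+p-2$ and the second for $n>m+q-2$. Hence the polynomials
\[
u=\sum_{j=0}^{p-2}\langle\Delta\rangle_{m+j}z^j,\qquad v=\sum_{j=0}^{q-2}\langle\Delta'\rangle_{m+j}z^j
\]
satisfy $\psi u+\varphi v=(-1)^{p+1}+O(\delta)$, coefficient by coefficient. By \eqref{bezout}, the constant $1$ has positive distance from the finite-dimensional space $\mathcal L$. Therefore $\delta\geq c$, and for small $\tau$ this gives $\|\Delta\|\geq c\,\tau^{m-1}/2$.
\end{proof}

The one-sided result can be restated in terms of the singular values that Lang considered.

\begin{cor}\label{blocks}
Let $\ell(s+1)\geq p+q$ and $\|K\|,\|K^{-1}\|\leq\kappa$. Suppose that, for all $i$ and $j$,
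\[\|K[i,i+p]\|\leq\epsilon,\qquad\sigma_{q+1}(K[j+q,j])\leq\epsilon.\]
For sufficiently small $\epsilon$, there is $\tilde K$ with $\|\tilde K-K\|\leq C\epsilon^{1/\ell}$ such that, for all $i$ and $j$,
\[\tilde K[i,i+p+s]=0,\qquad\mathrm{rank}\,\tilde K[j+q+s,j]\leq q+s.\]
Here the constants may also depend on $\kappa$. If $s\leq p+q-2$, the conclusion with the bound $C\epsilon$ is false already for $\kappa=4$.
\end{cor}
\begin{proof}
By Lemma \ref{oneblock} and \eqref{arveson}, $K$ and $K^{-1}$ are within $O(\epsilon)$ of matrices with upper bandwidths $p$ and $q$. Reduce $s$ and $\ell$ as before, apply Lemma \ref{onesided} to these matrices, and use Corollary \ref{asplund}.

For the last assertion, Lemma \ref{oneblock} shows that the example in Theorem \ref{main}(b) meets the hypotheses with $O(\epsilon)$ in place of $\epsilon$. By Corollary \ref{asplund}, a nearby $\tilde K$ as in the conclusion is a candidate.
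\end{proof}

\section{Lower bounds for narrow bands}
When the bands are allowed less room, the loss is much greater than in Theorem \ref{main}(b). One obstruction is that a chain of weak couplings is expensive to cut. We state it for both kinds of index set, since we will need it again in Section \ref{infinite}.

\begin{lem}\label{chain}
Let $0<\tau\leq1/8$. Let $H$ be a bounded invertible matrix of upper bandwidth $s+1$, indexed by $\{1,\dots,M\}$ or by $\mathbb Z$. If some column of $H^{-1}$ vanishes on a nonempty initial segment of the indices, then
\[\|H-I-\tau S\|\geq\tfrac12(\tau/2)^{s+1}.\]
\end{lem}
\begin{proof}
Put $E=H-I-\tau S$ and $\rho=\tau/2$, and suppose $\|E\|<\rho^{s+1}/2$. Then $\|H^{-1}-I\|<1/5$. Let $x$ be column $b$ of $H^{-1}$, with $x_k=0$ for all $k\leq a$, where $a$ is an index. Since $|x_b|>4/5$ and the other entries have modulus less than $1/5$, the numbers $|x_k|\rho^{k}$ attain a maximum $Y>0$ at some $k=i+1$ with $a\leq i<b$. As $(Hx)_i=0$,
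\[
-\tau x_{i+1}=x_i+\sum_{k\leq i+s+1}E_{ik}x_k.
\]
Taking moduli and multiplying by $\rho^i$ gives
\[2Y\leq Y+\frac{\|E\|\rho^{-s-1}}{1-\rho}\,Y<2Y,\]
a contradiction.
\end{proof}

A second obstruction is global. The outer diagonals of a CMV matrix alternate between zero and nonzero entries, and this can happen with either parity. An approximate solution can drift from one parity to the other, whereas an exact solution must cut a coupling to do so. This is the idea of part (b) below.

\begin{thm}\label{examples}
For sufficiently small $\epsilon$, there are real finite $\epsilon$-pairs with $\|K\|,\|K^{-1}\|\leq4$ such that
\begin{enumerate}
\item[(a)] $d_s(K)\geq c\,\epsilon^{(s+1)/(p+q)}$, if $\min(p,q)=1$ and $s\leq p+q-2$;
\item[(b)] $d_0(K)\geq c\,\epsilon^{1/4}$, if $p=q=2$;
\item[(c)] $d_0(K)\geq c\,\epsilon^{1/(p+1)}$, if $p=q$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $M=2m$ and $\tau=\epsilon^{1/m}$, and put
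\[K_0=I+\tau S,\qquad J_0=\sum_{k=0}^{m-1}(-\tau S)^k.\]
These matrices commute, and their product is $I-(-\tau S)^m$. If $p=1$, take $(K,J)=(K_0,J_0)$. The inverse of a candidate has $(1,M)$ entry zero, so Lemma \ref{chain} gives $\|\Delta\|\geq c\tau^{s+1}$. If $q=1$, take $(K,J)=(J_0,K_0)$ and apply the lemma to $\tilde K^{-1}$. This gives $\|\Delta'\|\geq c\tau^{s+1}$, and \eqref{inverse} transfers the bound to $\Delta$ because $s+1<m$.

(b) Let $2\tau^4=\epsilon$, and let $M\geq\tau^{-1}+8$ be odd. Put $x_1=x_{M-1}=1$ and $x_k=\tau$ for $1<k<M-1$. Choose $f_2,\dots,f_{M-1}\in[0,1]$ with
\[f_2=f_3=1,\qquad f_{M-2}=f_{M-1}=0,\qquad|f_k-f_{k+1}|\leq\tau.\]
Let $\theta_k=f_k$ for even $k$ and $\theta_k=1-f_k$ for odd $k$. Define unit upper triangular matrices of bandwidth $2$ by
\begin{align*}
K_{k,k+1}&=x_k,&K_{k-1,k+1}&=\theta_kx_{k-1}x_k,\\
J_{k,k+1}&=-x_k,&J_{k-1,k+1}&=(1-\theta_k)x_{k-1}x_k.
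\end{align*}
The only entries of $JK-I$ that can be nonzero are
\begin{align*}
(JK)_{k-1,k+2}&=(1-\theta_k-\theta_{k+1})\,x_{k-1}x_kx_{k+1},\\
(JK)_{k-1,k+3}&=(1-\theta_k)\theta_{k+2}\,x_{k-1}x_kx_{k+1}x_{k+2}.
\end{align*}
Those containing $x_1$ or $x_{M-1}$ vanish, and the others have modulus at most $\tau^4$. So $(K,J)$ is an $\epsilon$-pair, and $\|K\|,\|J\|\leq2+\tau$.

Suppose that a candidate has $\|\Delta\|\leq\tau/64$. Then $\|\Delta'\|<\tau$ by \eqref{inverse}. Write
\[\tilde J=\tilde K^{-1},\qquad\alpha_k=\tilde K_{k-1,k+1},\qquad\beta_k=\tilde J_{k-1,k+1}.\]
All entries on the first superdiagonals of $\tilde K$ and $\tilde J$ are nonzero. So are $\alpha_2$ and $\beta_{M-1}$, since $K_{13}=J_{M-2,M}=\tau$. The $(k-1,k+2)$ entries of $\tilde K\tilde J=I$ and $\tilde J\tilde K=I$ read
\[
\tilde K_{k-1,k}\,\beta_{k+1}+\alpha_k\,\tilde J_{k+1,k+2}=0,\qquad
\tilde J_{k-1,k}\,\alpha_{k+1}+\beta_k\,\tilde K_{k+1,k+2}=0.
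\]
It follows that $\alpha_2,\beta_3,\alpha_4,\dots,\alpha_{M-3}$ are all nonzero. But then the $(M-4,M)$ entry of $\tilde K\tilde J$ is $\alpha_{M-3}\beta_{M-1}\neq0$, which is impossible.

(c) Let $2\tau^{p+1}=\epsilon$, and use the indices $0,\dots,2p$. Let $P$ be the permutation matrix with ones at $(i,\pi(i))$, where $\pi$ fixes $0$ and $2p$, and
\[\pi(i)=i+p-1\quad(1\leq i\leq p),\qquad\pi(i)=i-p\quad(p<i<2p).\]
Let $T$ have ones at $(0,1),\dots,(p-1,p),(p,2p)$ and zeros elsewhere. Then $K=(I+\tau T)P$ is obtained from $P$ by placing $\tau$ at $(i,i+p)$ for $0\leq i\leq p$. It has bandwidth $p$.

The nonzero entries of $K^{-1}=P^{-1}\sum_k(-\tau T)^k$ are at the positions $(\pi(a),b)$ for which either $a=b$, or $a<b$ both lie in $\{0,\dots,p,2p\}$. Only one of them is outside the band, namely $(-\tau)^{p+1}$ at $(0,2p)$. Deleting it gives a matrix $J$ for which $(K,J)$ is an $\epsilon$-pair.

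If a candidate had $\|\Delta\|<\tau$, then its rows $0,\dots,p$ and columns $p,\dots,2p$ would form a triangular matrix with nonzero diagonal. However, row $0$ of $\tilde K^{-1}$ is a nonzero vector supported on $0,\dots,p$ that annihilates these columns. Hence $\|\Delta\|\geq\tau$.
\end{proof}

Together with Theorem \ref{main}(b), parts (a) and (b) show that the condition $\ell(s+1)\geq p+q$ cannot be weakened when $\min(p,q)=1$ or $p=q=2$. In these cases the best exponent for $s=0$ is $1/(p+q)$.

\section{Extension to Infinite Dimensions}\label{infinite}
From now on, matrices are indexed by $\mathbb Z$ and act boundedly on square summable sequences. An invertible matrix has a bounded inverse, and spans are closed. The definitions of an $\epsilon$-pair and of $d_s$ stay the same. The shift $S$ is now unitary, so it can carry the chain of Lemma \ref{chain} to the edge of the band. This makes the threshold exact for all $p$ and $q$.

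\begin{thm}\label{maininf}
Theorem \ref{main}(a) holds for doubly infinite $\epsilon$-pairs. If $s\leq p+q-2$ and $\epsilon$ is sufficiently small, there is a real Toeplitz $\epsilon$-pair with $\|K\|,\|K^{-1}\|\leq4$ and
\[d_s(K)\geq c\,\epsilon^{(s+1)/(p+q)}.\]
Consequently, for an integer $\ell\geq1$, the estimate $d_s(K)=O(\epsilon^{1/\ell})$ holds for all doubly infinite $\epsilon$-pairs if and only if $\ell(s+1)\geq p+q$. For $s=0$ the best exponent is $1/(p+q)$.
\end{thm}
\begin{proof}
The proofs of Lemma \ref{onesided} and Theorem \ref{main}(a) carry over, with $Z$ and $Z'$ inverted by Neumann series. So for the upper bound we need only extend Lemma \ref{pivot}. The difficulty is that elimination has no first step (compare \cite{LS}). We start at an arbitrary row $i_0$ and let $i_0\to-\infty$.

The compression of $JK$ to $U_{i_0-q}$ is within $\epsilon$ of the identity, so it is invertible. Since $U_{i_0-q}JK\subset R_{i_0}$, every vector of $U_{i_0+p}$ is congruent modulo $R_{i_0}$ to one supported on $i_0-q<b\leq i_0+p$. Hence some of the $e_b$ in this range form a basis for a complement of $R_{i_0}$ in $U_{i_0+p}$. Declare these columns, and all columns $b>i_0+p$, to be unused, and all others to be used. The projection $\Pi_{i_0}$ is then defined and bounded.

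Run the elimination for $i>i_0$. At each stage only finitely many columns $b\leq i+p$ are unused, so the pivot exists and the numbers $\mu_b$ are finite. If $i\geq i_0+m$, then $b>i-q$ implies $b>i_0+p$, and \eqref{growth} holds. The rest of the argument is unchanged and shows that every column $b\leq i-q$ has been used after step $i$. For $i>i_0+m$, the row of $W$ produced at step $i$ is thus supported on $[i-q,i+p]$. Its entries have modulus at most $\eta^{-\ell}$.

By a diagonal argument, we can let $i_0\to-\infty$ along a sequence for which the pivot of each step is eventually constant and each row converges. The limits $t$ and $W$ satisfy (i) and (ii), and $e_aW\in R_{t(a)}$ because this space is closed.

To prove (iii), let $R_i'\subset R_i$ be the span of the rows $e_aW$ with $t(a)\leq i$. Let $F_i$ be the span of the finitely many $e_b$ with $b\leq i+p$ and $t(b)>i$. Then $R_i\cap F_i=0$, since these columns are unused after step $i$ in all sufficiently late runs of the sequence. If $t(a)\leq i$, then $e_aW-e_a$ is a finite combination of vectors $e_b$ with $b\leq i+p$ and $t(b)>t(a)$. Descending induction on $t(a)$ puts $e_a$ in the closed space $R_i'+F_i$. Thus $R_i'+F_i=U_{i+p}\supset R_i$, and so $R_i'=R_i$.

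For the lower bound, suppose first that $p\leq q$. With $\tau=\epsilon^{1/m}$, put
\[
K=S^{p-1}(I+\tau S),\qquad J=S^{1-p}\sum_{k=0}^{m-1}(-\tau S)^k.
\]
This is an $\epsilon$-pair. For a candidate $\tilde K$, the matrix $H=S^{1-p}\tilde K$ has upper bandwidth $s+1$, and $H^{-1}$ has finite upper bandwidth. Lemma \ref{chain} gives $\|\Delta\|\geq c\tau^{s+1}$. If $p>q$, take the example for $(q,p)$, exchange $K$ and $J$, and use \eqref{inverse} as in Theorem \ref{examples}(a).
\end{proof}

In applications to quantum walks and orthogonal wavelets, the corrected operator should be unitary. This requirement does not change the threshold.

\begin{cor}\label{unitary}
Let $Q$ be a finite or doubly infinite unitary matrix within $\epsilon$ of a matrix of bandwidth $p$. If $\ell(s+1)\geq2p$ and $\epsilon$ is sufficiently small, then $Q$ is within $C\epsilon^{1/\ell}$ of a unitary matrix of bandwidth $p+s$. For doubly infinite matrices, this conclusion fails whenever $\ell(s+1)<2p$.
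\end{cor}
\begin{proof}
Let $K$ be the banded approximation. Then $(K,K^*)$ is a $3\epsilon$-pair with $q=p$. Reduce $s$ and $\ell$ as before and take $Z$ from Lemma \ref{onesided}. Since $K$ and $KK^*-I$ are banded, the Hermitian matrix $G=KZ(KZ)^*-I$ satisfies $\dnorm{G}=O(\epsilon^{1/\ell})$.

We factor $I+G$ by the standard fixed point argument for decomposing algebras \cite{CG}. Let $\mathcal T$ keep the strictly lower triangular part of a matrix and half of its diagonal. For small $\epsilon$, the map $X\mapsto\mathcal T(G-XX^*)$ is a contraction of the ball $\dnorm{X}\leq2\dnorm{G}$. Its fixed point gives a matrix $L=I+X$ with $LL^*=I+G$. Both $L$ and $L^{-1}$ are lower triangular.

The matrix $\tilde Q=L^{-1}KZ$ is unitary and lies within $O(\epsilon^{1/\ell})$ of $Q$. Both $\tilde Q$ and $\tilde Q^*=(KZ)^{-1}L$ have upper bandwidth $p+s$, so $\tilde Q$ has bandwidth $p+s$.

For the converse, consider the unitary matrix
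\[
Q=S^{p-1}(I+\tau S^{-1})^{-1}(I+\tau S)=\tau S^p+(1-\tau^2)\sum_{k\geq0}(-\tau)^kS^{p-1-k}.
\]
It is within $2\tau^{2p}$ of a matrix of bandwidth $p$. If $\tilde Q$ is unitary with bandwidth $p+s$, then Lemma \ref{chain} applies to $H=(I+\tau S^{-1})S^{1-p}\tilde Q$ and gives $\|\tilde Q-Q\|\geq c\tau^{s+1}$. This is not $O(\tau^{2p/\ell})$ when $\ell(s+1)<2p$.
\end{proof}

\section{Open Question}
For $\min(p,q)\geq2$, the examples of Section \ref{infinite} rely on a shift of nonzero index in the sense of \cite{LS}, which a finite matrix cannot contain. We have therefore not determined the best exponent for finite matrices in all cases. For $p=q\geq3$ and $s=0$, Theorems \ref{main} and \ref{examples} place it between $1/(2p)$ and $1/(p+1)$. The parity obstruction gives the smaller value when $p=2$, and we do not know whether an obstruction of similar strength exists for wider bands.

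A smaller gap remains in infinite dimensions when $s\leq m-2$ and $s+1$ does not divide $m$. We have decided every exponent of the form $1/\ell$, but the best real exponent is only located between $1/\lceil m/(s+1)\rceil$ and $(s+1)/m$.

\section{Conclusion}
Lang's linear estimate for one block extends to a matrix and its inverse together, uniformly in the order, exactly when both bands may grow by at least $p+q-1$. With the bands held fixed, weighted elimination still produces an exact banded inverse after a relative change of $O(\epsilon^{1/(p+q)})$. That exponent is optimal for doubly infinite matrices, and for finite matrices when $\min(p,q)=1$ or $p=q=2$.

\end{document}
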